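# Identifying Representations by Linear Invariance: The Role of Unbounded Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Saengkyongam et al. (2023) learn representations for intervention extrapolation by requiring that the conditional mean of the encoded features be affine in the action. We ask for which laws of the latent noise this constraint determines the representation up to an affine map. Their hypothesis, an analytic density with a zero-free characteristic function, does not suffice: we give an explicit counterexample to their identifiability theorem. We then answer the question exactly for infinitely divisible noise, in every dimension. With bounded actions, the constraint identifies the representation if and only if the Lévy process of the noise has unbounded variation in every direction. No density or Fourier decay is required. The result follows from a local version of Wiener's Tauberian theorem, which we prove by changing the rate of the small jumps. For symmetric noise, all smoothness and Lipschitz conditions on the encoder and the mixing function can be replaced by a finite second moment. Finally, we construct models in which the learned representation extrapolates correctly, while the regression of the outcome on the action does not determine the effect.

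## 1 Introduction

An identifiable representation can allow us to predict the effects of actions that were never taken. The Rep4Ex framework of Saengkyongam et al. (2023) makes this precise. An action $A$ shifts a latent vector $Z=M_0A+V$, and we observe features $X=g_0(Z)$ and an outcome $Y$. Once $Z$ is recovered up to an affine map, control functions yield $\mathbb E[Y\mid \mathrm{do}(A=a^\star)]$ for $a^\star$ outside the training support. To recover $Z$, one looks for an invertible encoder $\phi$ such that $\mathbb E[\phi(X)\mid A]$ is affine in $A$. This constraint is called linear invariance.

The constraint concerns a single conditional mean on a possibly small set of actions. Yet it has to determine the encoder on the whole latent space, most of which is reached only through the noise $V$. In this work, we ask **which noise laws make this possible**.

Saengkyongam et al. suggest that the relevant property is analyticity of the density. They mention infinite divisibility as a convenient way to satisfy their other condition, a zero-free characteristic function. We show that analyticity is neither sufficient (Proposition 2) nor necessary, and that the infinitely divisible laws admit a complete answer.

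Each such law has a subspace $\mathcal R$, determined by its Gaussian part and its small jumps. Information about a conditional mean spreads from the training shifts along $\mathcal R$, and no further (Theorem 4). Linear invariance therefore identifies the representation exactly when
$$M_0\operatorname{supp}(A)+\mathcal R\ \text{ is dense in }\mathbb R^d$$
(Theorem 7). For example, an arbitrarily short interval of actions suffices for logistic noise, whereas a half-line does not suffice for Laplace noise. Theorem 8 extends identification to square-integrable encoders, and Section 5 returns to extrapolation.

### 1.1 Relation to existing work

Later identifiability results use whole conditional distributions. Von Kügelgen et al. (2025) treat latent shifts with Gaussian noise, and Yi et al. (2026) work with log-density ratios. Neither determines what a first-moment constraint identifies.

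Our question is one of completeness of a location family. When all shifts are available, Wiener's (1932) theorem characterizes bounded completeness; see Mattner (1992, 1993) for unbounded functions and D'Haultfoeuille (2011) for instrumental variables. For restricted instruments, there are sufficient conditions based on exponential families (Newey and Powell, 2003), series constructions (Andrews, 2017), and comparison with a complete family (Hu and Shiu, 2018).

In analysis, the usual route to local uniqueness is fast decay of the Fourier transform. Alphonse and Martin (2021, Proposition 2.10) treat radial multipliers with quasi-analytic decay on $L^2(\mathbb R^d)$. In dimension one, the gap theorems of Beurling and de Branges allow irregular decay (see Koosis, 1988). These are the closest relatives of Theorem 4. Berger and Schilling (2026) study unique continuation for the generator of a Lévy process, which is a different property. To our knowledge, a necessary and sufficient condition covering all infinitely divisible laws on $\mathbb R^d$ is new, as is the local $L^2$ result of Theorem 6.

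We use several known ideas. The subspace $\mathcal R$ occurs in support theorems for Lévy processes (Simon, 2001). Lemmata 11 and 12 belong to the theory of chaos expansions (Itô, 1956; Last and Penrose, 2011), and Lemma 15 is Ingham's (1934) construction. Truncating a likelihood ratio at low degree is familiar from hypothesis testing (Kunisky et al., 2019).

## 2 Linear invariance with analytic noise

We use the model of Saengkyongam et al., with a first moment for $V$ made explicit.

**Setting 1.** The action $A\in\mathbb R^k$, the latent vector $Z\in\mathbb R^d$, the features $X$ and the outcome $Y$ satisfy
$$Z:=M_0A+V,\qquad X:=g_0(Z),\qquad Y:=\ell(Z)+U.$$
Here $A$ is independent of $(U,V)$ and has an invertible covariance matrix. The matrix $M_0$ has rank $d$, and $g_0$ is measurable and injective. Further, $\mathbb EU=0$, $\mathbb E|V|<\infty$ and $\operatorname{supp}(V)=\mathbb R^d$.

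**Notation.** We write $\varphi_V(\xi)=\mathbb Ee^{i\xi\cdot V}$ and $\hat b(\xi)=\int e^{-i\xi\cdot x}b(x)\,dx$. Whenever the expectation exists, we put
$$Th(z)=T_Vh(z):=\mathbb E\,h(z+V).$$

**Definition 1.** An encoder $\phi$ is *linearly invariant* if $\mathbb E[\phi(X)\mid A]=WA+\alpha$ almost surely, for some $W$ and $\alpha$. It is *admissible* if, in addition, $\phi\circ g_0$ is a Lipschitz bijection of $\mathbb R^d$. It *aff-identifies* $g_0^{-1}$ if $\phi\circ g_0$ is affine and invertible.

Given a linearly invariant $\phi$, the Rep4Ex procedure forms $\tilde V=\phi(X)-WA-\alpha$ and fits $\mathbb E[Y\mid\phi(X),\tilde V]=f_1(\phi(X))+f_2(\tilde V)$. It then predicts
$$\mathbb Ef_1(Wa^\star+\alpha+\tilde V)-\mathbb Ef_1(\phi(X))+\mathbb EY. \tag{1}$$
By Theorem 4 of Saengkyongam et al., this equals $\mathbb E[Y\mid\mathrm{do}(A=a^\star)]$ if $\phi$ aff-identifies $g_0^{-1}$, the functions $\ell$ and $\mathbb E[U\mid V=\cdot\,]$ are differentiable, and $\operatorname{supp}(A)$ has a non-empty convex interior.

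Their Theorem 6 asserts that an admissible $\phi$ aff-identifies $g_0^{-1}$ under the following conditions:

- $\phi$ and $g_0$ are differentiable and Lipschitz;
- $V$ has an analytic density and $\varphi_V$ has no zeros;
- $\operatorname{supp}(A)$ has non-empty interior.

This assertion is false as stated. All proofs are given in Appendix C.

**Proposition 2 (An analytic density does not suffice).** Let $d=k=1$, $M_0=1$, $g_0=\mathrm{id}$ and $A\sim\mathrm{Unif}[0,1]$. Define the density of $V$ and an encoder by
$$f_V(v)=\frac2\pi\,e^{-v}\bigl(1-\cos e^{v}\bigr),\qquad \phi(x)=x+\frac12\int_0^x\cos(e^s)\,ds.$$
Then all three conditions hold, and $\phi$ is admissible but not affine. If $\ell=\phi$ and $U$ is independent of $V$, the prediction (1) has error $\frac12(e^{a^\star}-1-a^\star)>0$ at every $a^\star<0$.

The original proof uses that $Th$ is analytic whenever $h$ is bounded and $f_V$ is analytic. In this example, $h(z)=\cos e^z$ gives $Th(z)=(1-e^z)_+$.

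## 3 Unique continuation via small jumps

In this section, $V$ need not have moments or full support.

**Assumption 1.** The noise $V$ is infinitely divisible, that is,
$$\log\varphi_V(\xi)=i\gamma\cdot\xi-\tfrac12\xi^\top Q\xi+\int\bigl(e^{i\xi\cdot x}-1-i\xi\cdot x\,\mathbf 1_{|x|\le1}\bigr)\nu(dx)$$
for a vector $\gamma$, a positive semidefinite matrix $Q$ and a Lévy measure $\nu$.

**Definition 3 (Rough subspace).** The rough subspace $\mathcal R=\mathcal R(Q,\nu)$ is defined through its orthogonal complement
$$\mathcal R^\perp=\Bigl\{\theta\in\mathbb R^d:\ Q\theta=0,\ \int_{|x|\le1}|\theta\cdot x|\,\nu(dx)<\infty\Bigr\}.$$

If $(V_s)$ is the Lévy process with $V_1\sim V$, then $\theta\in\mathcal R^\perp$ exactly when $s\mapsto\theta\cdot V_s$ has locally bounded variation (Sato, 1999, Theorem 21.9).

**Theorem 4.** Suppose Assumption 1 holds, and let $\Omega\subseteq\mathbb R^d$ be non-empty.

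(i) Let $\Omega$ be open, and let $h$ be bounded and continuous with $Th=0$ on $\Omega$. Then $Th=0$ on $\overline{\Omega+\mathcal R}$. If $\Omega+\mathcal R$ is dense, then $h=0$.

(ii) For every $z^\star\notin\overline{\Omega+\mathcal R}$, there is a smooth $h$, bounded together with each of its derivatives, such that $Th=0$ on $\Omega$ and $Th(z^\star)\ne0$.

**Corollary 5 (Local Wiener theorem).** Let $f$ be an infinitely divisible density and let $\Omega$ be non-empty and open. The translates $f(\cdot-z)$, $z\in\Omega$, span a dense subspace of $L^1(\mathbb R^d)$ if and only if $\Omega+\mathcal R$ is dense.

The following heuristic explains why variation matters. Suppose that $V$ contains a Poisson($m$) number $N$ of jumps of size $r$, and that $Th$ vanishes within distance $\epsilon$ of $z$. Then $h(z+V)$ is orthogonal to all polynomials in $N$ of degree below $\epsilon/r$. Changing the rate to $(1+\lambda)m$ moves $V$ by about $t=\lambda mr$. The likelihood ratio of this change is well approximated by polynomials once their degree far exceeds $\lambda^2m$. We therefore expect $Th(z+t)\approx0$ when $t^2\ll\epsilon\, mr$, and $mr$ is the variation contributed by these jumps. Lemma 13 is the rigorous form of this argument.

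For unbounded functions, we use jumps in both directions.

**Assumption 2.** Assumption 1 holds, and $\mathcal R(Q,\nu_s)=\mathbb R^d$ for some symmetric measure $\nu_s\le\nu$.

For symmetric noise, this says only that $\mathcal R=\mathbb R^d$.

**Theorem 6 (Local $L^2$-completeness).** Suppose Assumption 2 holds, and let $O$ be an open ball. If $h$ is measurable, $\int_O\mathbb Eh(z+V)^2\,dz<\infty$, and $Th=0$ almost everywhere on $O$, then $h=0$ almost everywhere.

## 4 Identification of the unmixing function

We now return to encoders.

**Theorem 7.** Suppose Setting 1 and Assumption 1 hold, and that $\operatorname{supp}(A)$ is the closure of its interior. Then
$$\text{every admissible encoder aff-identifies }g_0^{-1}\iff M_0\operatorname{supp}(A)+\mathcal R\text{ is dense in }\mathbb R^d.$$
For bounded $A$, the condition is $\mathcal R=\mathbb R^d$. When the condition fails, there is an admissible $\phi$ such that $\phi\circ g_0$ is a non-affine, smooth, bi-Lipschitz diffeomorphism.

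By the last statement, restricting to differentiable Lipschitz encoders does not help. If that class contains a correct encoder, composition produces a spurious one in the same class.

The table lists examples with $d=1$. For independent coordinates, $\mathcal R$ is spanned by the coordinate axes whose laws have the answer "yes".

| Noise | Lévy density near $0$ | Identified from bounded actions? |
|---|---|---|
| Gaussian | none, $Q>0$ | yes |
| Logistic, normal inverse Gaussian, Student with finite mean | $\asymp x^{-2}$ | yes |
| Gumbel | $\asymp x^{-2}$ on one side | yes |
| Symmetric tempered stable, index $\beta$ | $\asymp\lvert x\rvert^{-1-\beta}$ | exactly when $\beta\ge1$ |
| Laplace, variance gamma | $\asymp\lvert x\rvert^{-1}$ | no |

Identification does not even require a density. Let $K_n=2^{3^n}$ and
$$\nu_n=\tfrac12K_n\bigl(\delta_{1/K_n}+\delta_{-1/K_n}\bigr),\qquad n\ge1. \tag{2}$$
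The symmetric law with $Q=0$ and $\nu=\sum_n\nu_n$ has $\mathcal R=\mathbb R$, since $\int|x|\,d\nu_n=1$ for every $n$. It has all moments, and it has full support by Lemma 16. However,
$$-\log\varphi_V(2\pi K_n)\le\sum_{j>n}2\pi^2K_n^2/K_j\to0.$$
Its characteristic function thus does not tend to zero.

Theorem 6 allows us to remove the regularity conditions on $\phi$ and $g_0$.

**Theorem 8.** Suppose Setting 1 and Assumption 2 hold, $\mathbb E|V|^2<\infty$, and the law of $A$ dominates a positive multiple of Lebesgue measure on some ball. Let $\phi$ be any measurable, linearly invariant encoder with $\mathbb E|\phi(X)|^2<\infty$. Then $\phi\circ g_0$ agrees almost everywhere with an affine map. This map is invertible if $\phi\circ g_0$ is injective.

The second moment of $\phi(X)$ is already needed for the least-squares regression on $A$ that Rep4Ex performs.

## 5 Consequences for intervention extrapolation

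In Setting 1, we have $\mathbb E[Y\mid\mathrm{do}(A=a)]=T\ell(M_0a)$. For Gaussian noise and bounded $\ell$, this function is analytic. The regression of $Y$ on $A$ over an open set then determines it at the population level, without any representation. Saengkyongam et al. show in their Proposition 1 that regression can fail, but their example uses discontinuous densities, which their identifiability theorem excludes.

One may therefore wonder whether linear invariance works only when regression already suffices. With unknown noise, this is not the case.

**Proposition 9 (The representation succeeds where regression fails).** There are two models $\mathcal S_1,\mathcal S_2$ in Setting 1, with $d=k=1$, $A\sim\mathrm{Unif}[-1,1]$, smooth noise densities and bounded smooth outcome functions, such that:

(i) in each model, every admissible encoder aff-identifies $g_0^{-1}$, and (1) is correct for all $a^\star$;

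(ii) $\mathbb E^{\mathcal S_1}[Y\mid A=a]=\mathbb E^{\mathcal S_2}[Y\mid A=a]$ for all $a\in[-1,1]$;

(iii) $\mathbb E^{\mathcal S_1}[Y\mid\mathrm{do}(A=a)]\ne\mathbb E^{\mathcal S_2}[Y\mid\mathrm{do}(A=a)]$ for all $a$ in some open interval.

The construction adapts Mandelbrojt's (1940) idea of writing a smooth function as a sum of two quasi-analytic ones.

## 6 Conclusion

For infinitely divisible noise, the rough subspace determines when linear invariance identifies a representation. Analyticity of the density does not guarantee identification in general. Our negative results concern this constraint, and they do not exclude identification from the full distribution of $(A,X)$. We have not characterized noise outside the infinitely divisible class. We also do not know whether Theorem 6 holds under $\mathcal R=\mathbb R^d$ alone for asymmetric noise.

## Appendix A: Remark on infinite divisibility

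**Remark 10.** (i) For Lipschitz encoders, an infinitely divisible summand suffices. Let $V=V'+V''$ with independent summands, where $V'$ has rough subspace $\mathbb R^d$ and $\varphi_{V''}$ has no zeros. Suppose $h$ is bounded and continuous, and $T_Vh=0$ on a ball. Theorem 4 gives $T_{V''}h=0$ everywhere. Wiener's theorem states that the translates of an integrable function with zero-free Fourier transform span a dense subspace of $L^1$. Applied to the density of $V''$ plus an independent standard Gaussian, it gives $h=0$.

Applying this to the differences $\Delta_yh_1$ in Section C.5 yields identification whenever $\operatorname{supp}(A)$ has non-empty interior. In particular, the theorem of Saengkyongam et al. is correct for finite mixtures of non-degenerate Gaussians with zero-free characteristic function.

(ii) Theorem 8 does not extend to these mixtures. Let $V=G+Je_1\in\mathbb R^2$, with $G$ standard Gaussian and $J$ an independent Bernoulli($1/3$) variable. The diffeomorphism $h(z)=(z_1,\,z_2+2^{z_1}\cos\pi z_1)$ satisfies $Th(z)=z+\mathbb EV$, because $\mathbb E(-2)^J=0$.

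## Appendix B: Some lemmata

Under Assumption 1, the Lévy–Itô decomposition realizes $V$ as a function of $G\sim\mathcal N(0,Q)$ and an independent Poisson process of jumps with intensity $\nu$.

Take disjoint Borel sets $B_1,\dots,B_J$, bounded away from $0$, with masses $m_j=\nu(B_j)>0$. Let $N_j$ count the jumps in $B_j$. For $n\in\mathbb N_0^J$, write
$$(N)_n=\prod_jN_j(N_j-1)\cdots(N_j-n_j+1),\qquad m^n=\prod_jm_j^{n_j}.$$
Let $S_n$ be a sum of further independent jumps, of which $n_j$ have law $\nu|_{B_j}/m_j$.

**Lemma 11.** For $\xi\in\mathbb R^d$ and measurable $f\ge0$,
$$\mathbb E\bigl[e^{\xi\cdot G-\xi^\top Q\xi/2}\,(N)_n\,f(V)\bigr]=m^n\,\mathbb Ef(V+Q\xi+S_n).$$
The identity also holds for signed $f$ if the left side converges absolutely.

*Proof.* The vector $V$ is the sum of $G$, of $N_j$ independent jumps with law $\nu|_{B_j}/m_j$ for each $j$, and of an independent remainder. The exponential weight shifts $G$ by $Q\xi$. The factorial weight shifts $N_j$ by $n_j$, because
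$$l(l-1)\cdots(l-n_j+1)\,\mathbb P(N_j=l)=m_j^{n_j}\,\mathbb P(N_j=l-n_j).\qquad\square$$

**Lemma 12.** If $Th$ exists and vanishes everywhere, and $\mathbb Eh(z+V)^2<\infty$, then $h(z+V)=0$ almost surely.

*Proof.* By Lemma 11, $h(z+V)$ is orthogonal to $e^{\xi\cdot G}p(N_1,\dots,N_J)$ for all $\xi$ and all polynomials $p$. Since $(G,N_1,\dots,N_J)$ has all exponential moments, we may replace $p$ by an exponential. Uniqueness of Laplace transforms gives
$$\mathbb E[h(z+V)\mid G,N_1,\dots,N_J]=0.$$
Now let the sets $B_j$ run through refining dyadic partitions that exhaust $\mathbb R^d\setminus\{0\}$, omitting null cells. In the limit, the conditioning variables determine $V$. The claim follows by martingale convergence. $\square$

For a Borel set $B$ bounded away from $0$ and for $|\lambda|\le\frac12$, define $V^\lambda$ as follows. Remove from $V$ the sum of its jumps in $B$, and add an independent compound Poisson sum with intensity $(1+\lambda)\nu|_B$. The next lemma is the main estimate.

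**Lemma 13.** Let $P$ be an orthogonal projection such that $|Px|$ is bounded and bounded away from zero on $B$. Suppose that $\mathbb Eh(z+V^\lambda)^2<\infty$, and that $Th(z+y)=0$ whenever $|Py|<\epsilon$. Then
$$\bigl|\mathbb Eh(z+V^\lambda)\bigr|^2\le\frac{4\lambda^2}{\epsilon}\int_B|Px|\,\nu(dx)\cdot\mathbb Eh(z+V^\lambda)^2.$$

*Proof.* Up to a null set, partition $B$ into finitely many sets $B_j$ of positive mass on which $r_j/2<|Px|\le r_j$. The likelihood ratio
$$\Lambda=\prod_je^{-\lambda m_j}(1+\lambda)^{N_j}$$
satisfies $\mathbb Ef(V^\lambda)=\mathbb E[\Lambda f(V)]$. Let $\mathcal D=\{n:\sum_jn_jr_j<\epsilon\}$, a finite set.

For $n\in\mathcal D$, we have $|PS_n|<\epsilon$. Lemma 11 thus gives $\mathbb E[(N)_nh(z+V)]=0$. The expectation converges absolutely by Cauchy–Schwarz, since $\mathbb E[(N)_n^2/\Lambda]<\infty$. Consequently, every $p$ in the span of $\{(N)_n:n\in\mathcal D\}$ satisfies
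$$\bigl|\mathbb Eh(z+V^\lambda)\bigr|^2=\bigl|\mathbb E[(\Lambda-p)h(z+V)]\bigr|^2\le\mathbb E\frac{(\Lambda-p)^2}{\Lambda}\cdot\mathbb Eh(z+V^\lambda)^2. \tag{3}$$

To choose $p$, set $m_j'=m_j/(1+\lambda)$, $c_j=\lambda^2m_j'$ and $c=\sum_jc_j$. Under $\mathbb E'$, let the $N_j$ be independent Poisson($m_j'$) variables. Since $-m_j+\lambda m_j+m_j'=c_j$, comparing Poisson weights gives
$$\mathbb E[f(N)/\Lambda]=e^c\,\mathbb E'f(N). \tag{4}$$

Define the Charlier polynomials $C_n$ by
$$\prod_je^{-s_jm_j'}(1+s_j)^{N_j}=\sum_ns^nC_n(N).$$
Each $C_n$ is a linear combination of the $(N)_{n'}$ with $n'\le n$ coordinatewise. The product of the generating functions at $s$ and $t$ has $\mathbb E'$-mean $\exp(\sum_jm_j's_jt_j)$. Hence the $C_n$ are orthogonal under $\mathbb E'$, and $\mathbb E'C_n^2=\prod_j(m_j')^{n_j}/n_j!$.

As $\lambda m_j=\lambda m_j'+c_j$, we have $\Lambda=e^{-c}\sum_n\lambda^{|n|}C_n$, where $|n|=\sum_jn_j$. The series converges pointwise and in $L^2$ under $\mathbb E'$. Take
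$$p=e^{-c}\sum_{n\in\mathcal D}\lambda^{|n|}C_n,$$
which is allowed because $\mathcal D$ is closed under decreasing coordinates. By (4),
$$\mathbb E\frac{(\Lambda-p)^2}{\Lambda}=e^{-c}\sum_{n\notin\mathcal D}\prod_j\frac{c_j^{n_j}}{n_j!}=\mathbb P\Bigl(\sum_jr_j\Pi_j\ge\epsilon\Bigr),$$
where the $\Pi_j$ are independent Poisson($c_j$) variables. Markov's inequality bounds this by $\epsilon^{-1}\sum_jr_jc_j$. Finally, $c_j\le2\lambda^2m_j$ and $r_jm_j\le2\int_{B_j}|Px|\,d\nu$. Substituting in (3) proves the claim. $\square$

**Lemma 14.** Let $P$ be an orthogonal projection with $\int_{|x|\le1}|Px|\,d\nu=\infty$. There are a unit vector $\theta$ in the range of $P$ and sets $B_\eta\subseteq\{|x|\le\eta\}$, each as in Lemma 13, such that, as $\eta\downarrow0$,
$$I_\eta:=\int_{B_\eta}|Px|\,d\nu\to\infty,\qquad I_\eta^{-1}\int_{B_\eta}Px\,d\nu\to\theta.$$

*Proof.* For a unit vector $\theta$ in the range of $P$, let
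$$C(\theta,\eta)=\Bigl\{x:\ |x|\le\eta,\ Px\ne0,\ \Bigl|\frac{Px}{|Px|}-\theta\Bigr|<\eta\Bigr\}.$$
Some $\theta$ satisfies $\int_{C(\theta,\eta)}|Px|\,d\nu=\infty$ for all $\eta>0$. Otherwise, compactness of the sphere would make $|Px|$ integrable near $0$. Take $B_\eta=C(\theta,\eta)\cap\{|Px|>\delta_\eta\}$, with $\delta_\eta>0$ so small that $I_\eta\ge1/\eta$. On this set, $\bigl|Px-|Px|\theta\bigr|\le\eta|Px|$, which gives the second limit. $\square$

**Lemma 15.** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty\omega(s)s^{-2}ds<\infty$. Every open ball in $\mathbb R^q$ supports a smooth function $b\ge0$, positive at the center, such that $\hat b(\xi)e^{\omega(|\xi|)}$ decays faster than every power of $|\xi|$.

*Proof.* Put $r_j=e\sqrt q\,2^{-j}$ and $n_j=2\lceil\omega(2^{j+1})\rceil+2j^2$, so that $\sum_jn_jr_j<\infty$. For each $j\ge j_0$, take $n_j$ independent uniform vectors on $[-r_j,r_j]^q$, and add all of them to the center. For large $j_0$, the sum stays in a compact subset of the ball.

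If $2^j\le|\xi|<2^{j+1}$ with $j\ge j_0$, each uniform vector at level $j$ has characteristic function of modulus at most $1/e$ at $\xi$. The characteristic function of the sum therefore has modulus at most $e^{-\omega(|\xi|)-j^2}$. So the sum has a smooth density $b$ with the stated decay. Since all $n_j$ are even, the value of $b$ at the center is $(2\pi)^{-q}\int|\hat b|>0$. $\square$

**Lemma 16.** Suppose Assumption 2 holds. For all $y\in\mathbb R^d$ and $\delta>0$, there are a constant $C$ and a random vector $S$, independent of $V$, such that $|S-y|<\delta$ and
$$\mathbb Ef(V+S)\le C\bigl(\mathbb Ef(V)^2\bigr)^{1/2}\quad\text{for all measurable }f\ge0.$$
In particular, $V$ has full support.

*Proof.* The finite sums $Q\xi+\sum_jn_jx_j$, with $n_j\in\mathbb N$ and distinct $x_j\in\operatorname{supp}(\nu_s)\setminus\{0\}$, form a group $\Gamma$, because $\nu_s$ is symmetric. If $\Gamma$ were not dense, some $\theta\ne0$ would satisfy $\theta\cdot\Gamma\subseteq\mathbb Z$. Then $Q\theta=0$, and $\theta\cdot x=0$ for all $x\in\operatorname{supp}(\nu_s)$ near $0$. This contradicts Assumption 2.

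Choose an element $Q\xi+\sum_jn_jx_j$ within $\delta/2$ of $y$. Let the $B_j$ be sufficiently small disjoint balls around the $x_j$, and put $S=Q\xi+S_n$. Lemma 11 and Cauchy–Schwarz give the inequality. Applying it to indicators of balls gives full support. $\square$

## Appendix C: Proofs

### C.1 Proof of Proposition 2

We use $\int_0^\infty(1-\cos st)\,t^{-2}dt=\pi|s|/2$. Substituting $t=e^v$ shows that $f_V$ is a density, and that $e^V$ has density $\frac2\pi(1-\cos t)t^{-2}$ on $(0,\infty)$. The function $f_V$ is entire, has isolated zeros, and is at most $\frac4\pi e^{-|v|}$ on $\mathbb R$. So $V$ has full support and all moments.

The classical identity $\int_0^\infty t^{s-1}(1-\cos t)\,dt=-\Gamma(s)\cos(\pi s/2)$ holds for $-2<\operatorname{Re}s<0$. At $s=i\xi-1$, it gives
$$\varphi_V(\xi)=\frac{\Gamma(1+i\xi)}{1-i\xi}\cdot\frac{\sinh(\pi\xi/2)}{\pi\xi/2},$$
which has no real zeros.

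Expanding $\cos(st)(1-\cos t)$ into cosines and using the first integral, we find
$$\mathbb E\cos(se^V)=\tfrac12|s+1|+\tfrac12|s-1|-|s|=(1-|s|)_+.$$
The derivative $\phi'(x)=1+\frac12\cos e^x$ is non-constant and lies in $[\frac12,\frac32]$. Thus $\phi$ is a non-affine bi-Lipschitz bijection. Differentiating under the expectation gives
$$(T\phi)'(a)=1+\tfrac12(1-e^a)_+.$$
With $\alpha=T\phi(0)$, it follows that $T\phi(a)=a+\alpha$ for $a\ge0$. Hence $\phi$ is admissible.

If $\ell=\phi$ and $U$ is independent of $V$, then $f_1=\mathrm{id}$ up to a constant, and (1) equals $a^\star+\alpha$. For $a^\star<0$, the true value is $T\phi(a^\star)=a^\star+\alpha-\frac12(e^{a^\star}-1-a^\star)$. $\square$

### C.2 Proof of Theorem 4

**Part (i).** Choose a subspace $F$ of maximal dimension such that $Th=0$ on the open set $\Omega+F$. Let $P$ be the orthogonal projection onto $F^\perp$.

*Step 1: the range of $Q$ lies in $F$.* For $z\in\Omega+F$, Lemma 11 gives
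$$Th(z+tQ\xi)=\mathbb E\bigl[h(z+V)\,e^{t\xi\cdot G-t^2\xi^\top Q\xi/2}\bigr].$$
The right side is entire in $t$, because $h(z+V)$ is square-integrable. It vanishes for small real $t$, hence for all $t$. Maximality of $F$ gives $Q\xi\in F$.

*Step 2: $\int_{|x|\le1}|Px|\,d\nu<\infty$.* Suppose not, and take $\theta$, $B_\eta$ and $I_\eta$ from Lemma 14. Fix $z\in\Omega+F$ and $t\in\mathbb R$. There is an $\epsilon>0$ such that $Th(z+y)=0$ whenever $|Py|<\epsilon$. With $B=B_\eta$, define
$$\lambda=t/I_\eta,\qquad y_\eta=\lambda\int_{B_\eta}x\,d\nu,\qquad V_\eta=V^\lambda-y_\eta,\qquad z_\eta=z+Py_\eta.$$
Then $|\lambda|\le\frac12$ for small $\eta$, and $z_\eta\to z+t\theta$.

The point $z_\eta-y_\eta$ differs from $z$ by an element of $F$. We may therefore apply Lemma 13 there, with the same $\epsilon$, to obtain
$$\bigl|\mathbb Eh(z_\eta+V_\eta)\bigr|^2\le\frac{4t^2}{\epsilon I_\eta}\,\mathbb Eh(z_\eta+V_\eta)^2. \tag{5}$$

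Let $D_\eta$ be a centered compound Poisson vector with intensity $|\lambda|\,\nu|_{B_\eta}$. It satisfies $\mathbb E|D_\eta|^2\le\int_{|x|\le\eta}|x|^2d\nu\to0$. With independent summands,
$$V_\eta\overset d=V+D_\eta\quad(t\ge0),\qquad\qquad V\overset d=V_\eta+D_\eta\quad(t<0). \tag{6}$$
In both cases, $V_\eta\to V$ in distribution.

Since $h$ is bounded and continuous, letting $\eta\downarrow0$ in (5) gives $Th(z+t\theta)=0$. Thus $Th$ vanishes on $\Omega+F+\mathbb R\theta$, contradicting maximality.

*Step 3.* Steps 1 and 2 show that $F^\perp\subseteq\mathcal R^\perp$, that is, $\mathcal R\subseteq F$. As $Th$ is continuous, it vanishes on $\overline{\Omega+\mathcal R}$. If this set is $\mathbb R^d$, Lemma 12 and continuity show that $h$ vanishes on $z+\operatorname{supp}(V)$ for every $z$. Hence $h=0$.

**Part (ii).** Now let $P$ project onto $\mathcal R^\perp$, and let $q=\dim\mathcal R^\perp$. The hypothesis implies that $q\ge1$ and that some ball in $\mathcal R^\perp$ around $Pz^\star$ misses $P\Omega$. For $\xi\in\mathcal R^\perp$,
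$$-\log|\varphi_V(\xi)|=\int\bigl(1-\cos(\xi\cdot Px)\bigr)d\nu\le\omega(|\xi|),\qquad\omega(s):=2\int\min(1,s^2|Px|^2)\,d\nu.$$
Since $\int_0^\infty\min(1,s^2r^2)s^{-2}ds=2r$, we have
$$\int_1^\infty\frac{\omega(s)}{s^2}\,ds\le2\nu(|x|>1)+4\int_{|x|\le1}|Px|\,d\nu<\infty.$$
Take $b$ from Lemma 15 for this ball and this $\omega$, and define
$$h(z)=(2\pi)^{-q}\int_{\mathcal R^\perp}e^{i\xi\cdot z}\,\frac{\hat b(\xi)}{\varphi_V(\xi)}\,d\xi.$$
The integrand is conjugate symmetric and decays faster than every power. So $h$ is real, smooth, and bounded together with each derivative. Fubini's theorem and Fourier inversion give $Th(z)=b(Pz)$, as required. $\square$

### C.3 Proof of Corollary 5

Let $V$ have density $f$. By Hahn–Banach, the span is dense if and only if $h=0$ is the only $h\in L^\infty$ with $Th=0$ on $\Omega$. Theorem 4(ii) gives necessity.

For sufficiency, take such an $h$, and note that $Th$ is continuous. Let $\rho$ be a mollifier. For $z\in\Omega$ and $\rho$ of small support, $T(h*\rho)=(Th)*\rho$ vanishes near $z$. By Theorem 4(i), it vanishes on $z+\mathcal R$. Shrinking $\rho$ shows that $Th=0$ on $\Omega+\mathcal R$, hence everywhere. Theorem 4(i) now gives $h*\rho=0$ for every $\rho$, so $h=0$. $\square$

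### C.4 Proof of Theorem 6

Translating $h$, we may take $O$ to be the ball of radius $3\delta$ around $0$.

*Step 1: smoothing.* We have
$$\int_O\mathbb Eh(z+V)^2dz=\int h(x)^2\,\mathbb P(x-V\in O)\,dx.$$
The weight is lower semicontinuous, and it is positive by Lemma 16. So $h$ is locally square-integrable. It suffices to prove $h*\rho=0$ for every mollifier $\rho$ supported in $\{|x|<\delta\}$. By Cauchy–Schwarz,
$$h^*(x):=\sup_{|w|\le2\delta}|h*\rho(x+w)|\le\|\rho\|_2\Bigl(\int_Oh(x+z)^2dz\Bigr)^{1/2}.$$
We now rename $h*\rho$ as $h$. Then $h$ is continuous, $Th=0$ near $0$, and $\mathbb Eh^*(V)^2<\infty$.

*Step 2: integrability at every shift.* Write $V=V'+V''$ with independent summands, where $V'$ is symmetric with Gaussian covariance $Q/2$ and Lévy measure $\nu_s/2$. Both summands satisfy Assumption 2. Put
$$\kappa(x)=\mathbb E\sup_{|w|\le\delta}|h(x+w+V'')|.$$
For each $y$, Lemma 16 applied to $V''$ gives, for all $x$,
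$$\kappa(x+y)\le\mathbb Eh^*(x+S+V'')\le C_y\bigl(\mathbb Eh^*(x+V'')^2\bigr)^{1/2}.$$
The last expectation is finite for some $x$. Varying $y$ shows that $\kappa$ is finite everywhere. Squaring and integrating over $x\sim V'$ gives
$$\mathbb E\kappa(y+V')^2<\infty\quad\text{for all }y. \tag{7}$$

By dominated convergence, $u:=T_{V''}h$ is continuous. It satisfies $|u(x+w)|\le\kappa(x)$ for $|w|\le\delta$. Moreover, $T_Vh$ exists everywhere and equals $T_{V'}u$.

*Step 3: continuation.* We repeat Steps 1 and 2 of Section C.2 for the pair $(u,V')$. The first of these needs only square-integrability, which (7) provides.

In the second, the Lévy measure is symmetric, so we may replace $(\theta,B_\eta)$ by $(-\theta,-B_\eta)$. It therefore suffices to treat $t<0$. By (6), we then have $V'\overset d=V'_\eta+D_\eta$.

Put $y=z+t\theta$. For small $\eta$, we have $|z_\eta-y|\le\delta/2$, and the event $\{|D_\eta|\le\delta/2\}$ has probability at least $\frac12$. On this event,
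$$|u(z_\eta+V'_\eta)|\le\kappa(y+V'_\eta+D_\eta).$$
By independence,
$$\mathbb Eu(z_\eta+V'_\eta)^2\le2\,\mathbb E\kappa(y+V')^2.$$
This bound sends the right side of (5) to zero. It also gives uniform integrability, so $\mathbb Eu(z_\eta+V'_\eta)\to T_{V'}u(y)$. Thus $T_{V'}u(y)=0$, as that step requires.

Since the rough subspace of $V'$ is $\mathbb R^d$, we conclude that $T_Vh=T_{V'}u=0$ everywhere. Lemma 12 gives $h(V)=0$ almost surely. Continuity and full support give $h=0$. $\square$

### C.5 Proof of Theorem 7

Suppose the density condition holds. Let $\Omega$ be the image under $M_0$ of the interior of $\operatorname{supp}(A)$. Then $\Omega$ is open and $\Omega+\mathcal R$ is dense.

Let $\phi$ be admissible and put $h=\phi\circ g_0$. By continuity, $Th(M_0a)=Wa+\alpha$ on $\operatorname{supp}(A)$. This set has interior points, so $W$ vanishes on $\ker M_0$. Hence $W=HM_0$ for some $H$. The Lipschitz function
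$$h_1(z)=h(z)-H(z-\mathbb EV)-\alpha \tag{8}$$
satisfies $Th_1=0$ on $\Omega$. Its differences $\Delta_yh_1=h_1(\cdot+y)-h_1$ are bounded and continuous.

Fix $z\in\Omega$. For all small $y$, the function $T\Delta_yh_1=\Delta_yTh_1$ vanishes near $z$. By Theorem 4(i), applied to each coordinate, it vanishes on $z+\mathcal R$. Taking small steps $y\in\mathcal R$ shows that $Th_1=0$ on $z+\mathcal R$.

By density and continuity, $Th_1=0$ everywhere. Theorem 4(i) now gives $\Delta_yh_1=0$ for all $y$. So $h$ is affine, and it is invertible because it is a bijection.

Conversely, suppose the condition fails. Apply Theorem 4(ii) to $M_0\operatorname{supp}(A)$ to obtain a bounded smooth function $h_0$. It is non-constant, because $Th_0$ is. For small $\delta>0$, the map $h(z)=z+\delta h_0(z)e_1$ is a non-affine bi-Lipschitz diffeomorphism. It satisfies $Th(M_0a)=M_0a+\mathbb EV$ on $\operatorname{supp}(A)$. The encoder $\phi=h\circ g_0^{-1}$ is therefore admissible. $\square$

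### C.6 Proof of Theorem 8

With $h=\phi\circ g_0$, we have $Th(M_0a)=Wa+\alpha$ for almost every $a$ in a ball. By Fubini's theorem, $W$ vanishes on $\ker M_0$, so we can define $h_1$ by (8). Then $\mathbb E|h_1(Z)|^2<\infty$, and $Th_1(M_0A)=0$ almost surely.

As $M_0$ is surjective, the law of $M_0A$ dominates a positive multiple of Lebesgue measure on some ball $O$. Theorem 6 therefore applies to each coordinate of $h_1$ and gives $h_1=0$ almost everywhere.

If $H$ were singular, $h$ would be almost everywhere constant on almost every line parallel to a fixed nonzero vector in $\ker H$. It would then not be injective. $\square$

### C.7 Proof of Proposition 9

Recall $K_n$ and $\nu_n$ from (2). For $i=1,2$, let $V^{(i)}$ be symmetric and infinitely divisible, with no Gaussian part and with Lévy measure
$$e^{-|x|}|x|^{-3/2}dx+\sum_{n\equiv i\ (\mathrm{mod}\ 2)}\nu_n.$$
Both laws have $\mathcal R=\mathbb R$, full support and all moments. Their exponents $\psi_i=-\log\varphi_{V^{(i)}}$ are
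$$\psi_i(\xi)=\psi_0(\xi)+\sum_{n\equiv i}K_n\bigl(1-\cos(\xi/K_n)\bigr),$$
where $\psi_0(\xi)\asymp|\xi|^{1/2}$ for large $|\xi|$. In particular, both laws have smooth densities.

Let $K_{n-1}^2\le|\xi|\le K_n^2$ with $n\ge2$. One of the two sums omits the index $n$, and that sum is at most
$$\sum_{j<n}2K_j+\sum_{j>n}\frac{\xi^2}{2K_j}\le4K_{n-1}+\frac{\xi^2}{K_n^3}\le5|\xi|^{1/2}.$$
Hence $\min(\psi_1,\psi_2)\le C(1+|\xi|^{1/2})$ on $\mathbb R$ for some $C$. Take $b$ from Lemma 15 with $\omega(s)=C(1+\sqrt s)$ and support in $(2,3)$. Define
$$\ell_1(z)=\frac1{2\pi}\int_{\{\psi_1\le\psi_2\}}e^{i\xi z+\psi_1(\xi)}\,\hat b(\xi)\,d\xi,\qquad \ell_2(z)=-\frac1{2\pi}\int_{\{\psi_1>\psi_2\}}e^{i\xi z+\psi_2(\xi)}\,\hat b(\xi)\,d\xi.$$
These functions are real, bounded and smooth. Fourier inversion gives
$$T_{V^{(1)}}\ell_1-T_{V^{(2)}}\ell_2=b.$$

Let $\mathcal S_i$ have $M_0=1$, $g_0=\mathrm{id}$, noise $V^{(i)}$, outcome function $\ell_i$ and an independent standard Gaussian $U$. Since $b$ vanishes on $[-1,1]$ and is positive near $5/2$, statements (ii) and (iii) hold. Statement (i) follows from Theorem 7 and the validity of (1) for aff-identifying encoders. $\square$
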